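# Switch Aware AI Regulations: Sharp Limits Beyond Credal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator auditing a black-box AI service cannot see which model answers each query. Singh et al. (2026) showed that single-observation licenses achieve the *perfect market outcome* (PMO) exactly when the non-compliant distributions form a credal set. Two i.i.d. observations remove the need for convexity, provided that the same model produces both. We determine how much of this improvement survives when the provider may switch between non-compliant models $s$ times in $n$ queries, on a schedule fixed in advance. Against one switch, three queries implement every closed non-compliant set. Against two switches, no finite audit implements a non-credal set with non-empty interior. We then find the exact order of the unavoidable loss. With $m=n/s$, the compliant providers who must be excluded fill a band of width $\Theta\big(\frac{\log\log m}{m\log m}\big)$ for checklists, and no requirement based on finitely many mean scores is worse. For tolerance requirements such as demographic parity, the width is $\Theta\big((\frac{\log m}{m})^2\big)$. Both rates are uniform in $s\ge2$.

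## 1 Introduction

Audits of AI services often run through an interface that the provider controls. Singh et al. (2026) model this as a licensing problem. A provider pays an entry fee and picks a license whose value depends on the audit evidence. The regulator achieves PMO if entry is profitable for the compliant providers and for nobody else. Their main theorem says that this is possible if and only if the set $\mathcal P_0$ of non-compliant evidence distributions is closed and convex, that is, a *credal set*. Checklists and subgroup fairness rules typically fail this condition, and they name the resulting trade-offs as the main open challenge.

Their theorem concerns one observation. Two i.i.d. observations give an unbiased estimate of a squared distance between distributions, and this removes the need for convexity (Ramdas, 2026, Proposition 3.18). However, a provider who picks a fresh model for every query reproduces any mixture of non-compliant models, so convexity is needed again. The credal condition therefore depends on the provider's freedom during the audit.

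We ask *how much freedom it takes to force the credal condition, and how close a long audit can then come to PMO*. The answer to the first question is that **sending a single query to another non-compliant model is enough, however long the audit is**.

**Contributions.** Theorem 3.3 places the threshold between one switch and two. It also shows that one switch is enough if the provider sees the evidence. Theorem 4.2 gives lower bounds on the excluded part of the market, together with explicit licenses that match them up to constants, jointly in $n$ and $s$. The proofs of both theorems are in the appendix.

## 2 Preliminaries

**Notation and problem formulation.** The evidence space $\mathcal Z$ is a separable metric space, and $\Delta(\mathcal Z)$ is its set of Borel probability measures with the weak topology. An element of $\Delta(\mathcal Z)$ is a *type*. A *requirement* is specified by its set $\mathcal P_0$ of non-compliant types. The entry fee $C$ and market cap $R$ satisfy $0<C<R$. A *license* on $n$ queries is a continuous function $\pi:\mathcal Z^n\to[0,R]$. Norms are Euclidean norms and the corresponding operator norms, and $\log$ is the natural logarithm.

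**Theorem 2.1** (Singh et al., 2026, Theorem 3.5). *The set $\mathcal P_0$ is credal if and only if every $Q\notin\mathcal P_0$ has a one-query license $\pi$ with $\sup_{P\in\mathcal P_0}\mathbb E_P[\pi]\le C<\mathbb E_Q[\pi]$.*

**Multi-affine licenses.** Let $h:\mathcal Z\to\mathbb R^d$ be bounded and continuous, and write $\mu(P)=\mathbb E_P[h]$. Let $f:(\mathbb R^d)^n\to\mathbb R$ be *multi-affine*, meaning affine in each of its $n$ arguments. For small $\varepsilon>0$, the function $\pi=C+\varepsilon f(h(z_1),\dots,h(z_n))$ is a license, and

$$\mathbb E_{P_1\otimes\cdots\otimes P_n}[\pi]-C=\varepsilon f(\mu(P_1),\dots,\mu(P_n)).\tag{1}$$

All licenses constructed below have this form.

## 3 Switch Aware Regulation

**Definition 3.1 (Obedience under switching).** A *schedule* is a sequence $(P_1,\dots,P_n)\in\mathcal P_0^n$. A *switch* is an index $j$ with $P_j\ne P_{j+1}$, and the switches cut $\{1,\dots,n\}$ into *runs*. A license is *$s$-obedient* if $\mathbb E_{P_1\otimes\cdots\otimes P_n}[\pi]\le C$ for every schedule with at most $s$ switches.

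This also covers schedules drawn at random before the audit. Every query is answered by a non-compliant model.

**Definition 3.2 (Implementability).** A type $Q$ is *$(n,s)$-admitted* if some $s$-obedient license on $n$ queries has $\mathbb E_{Q^{\otimes n}}[\pi]>C$. Otherwise it is *$(n,s)$-excluded*. A requirement is *$(n,s)$-implementable* if every compliant type is admitted.

The regulator may thus offer all obedient licenses, so our lower bounds apply to every menu. Admission is preserved when $n$ increases or $s$ decreases.

**Theorem 3.3.**

(a) *If $\mathcal P_0$ is closed, the requirement is $(3,1)$-implementable.*

(b) *Let $\mathcal P_0$ have non-empty interior. For every $n\ge1$ and $s\ge2$, the requirement is $(n,s)$-implementable if and only if $\mathcal P_0$ is a credal set.*

(c) *The equivalence in (b) also holds for one switch, if its time and destination may depend on the past evidence.*

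**Interpretation of Theorem 3.3.** With one switch, the middle of three queries shares its model with a neighbour. This turns out to suffice for estimating a squared distance without bias. With two switches, the provider can replace any single answer. The expected loss of a non-compliant provider then obeys a differential inequality, which prevents it from changing sign at the compliance boundary.

**Sharpness of the hypotheses.** Three queries are needed in (a). For $n=2$ and $s=1$ every schedule is allowed, so every mixture of non-compliant types is excluded.

The interior condition in (b) cannot be dropped. Suppose $\mathcal P_0=\{P:q(\mu(P))=0\}$ for a polynomial $q\ge0$ of degree $k$. Take a multi-affine function of $k$ arguments that equals $q$ on the diagonal, and multiply its values on $s+1$ consecutive blocks. Some block contains no switch, so the product vanishes on every schedule. It is positive for every compliant type. This example includes every finite $\mathcal P_0$ on a finite evidence space.

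## 4 Towards Optimal Regulation Mechanisms

When PMO is impossible, the regulator can keep obedience and try to lose only borderline providers. To measure the loss, consider *score-based* requirements

$$\mathcal P_0=\{P:\mu(P)\notin U\},$$

where $U\subsetneq\mathbb R^d$ is open and $h$ is scaled so that $\|h(z)\|\le1/2$. Let $\mathcal M=\mu(\Delta(\mathcal Z))$ be the set of attainable scores.

**Definition 4.1 (Exclusion width).** The *margin* of $Q$ is $\operatorname{dist}(\mu(Q),\mathbb R^d\setminus U)$. The *exclusion width* $w(n,s)$ is the supremum of the margins of $(n,s)$-excluded types, or zero if there are none.

Two families of requirements turn out to be extremal.

- A *checklist* has $U=\{y:y_i>\tau_i\text{ for all }i\}$, where $d\ge2$ and $(\tau_1,\dots,\tau_d)$ is an interior point of $\mathcal M$.
- A *tolerance requirement* has $U=\{y:\operatorname{dist}(y,V)<\tau\}$, where $V$ is non-empty, closed and convex, and $\tau>0$.

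**Theorem 4.2.** *For each score-based requirement there are $c_1,c_2,m_0>0$ such that the following hold whenever $s\ge2$ and $m=n/s\ge m_0$.*

(a) *In all cases,*
$$w(n,s)\le 2^{22}\,\frac{\log\log m}{m\log m}.$$
*For this part, $m_0$ depends only on $d$.*

(b) *For a checklist,*
$$w(n,s)\ge c_1\frac{\log\log m}{m\log m}.$$

(c) *If $U$ is convex, and $\mathcal P_0$ has non-empty interior and is not credal, then*
$$w(n,s)\ge c_1\Big(\frac{\log m}{m}\Big)^2.$$

(d) *For a tolerance requirement,*
$$w(n,s)\le c_2\Big(\frac{\log m}{m}\Big)^2.$$

**Implications for regulators.** Up to constants, only the number of queries per switch matters. Among the requirements in (c), checklists have the worst possible rate and tolerance requirements have the best. Rounding the corners of a checklist at a fixed radius produces a tolerance requirement, and so roughly squares the exclusion width.

**Connection to Gorin's problem.** The lower bounds reduce to polynomials $g$ of degree at most $n$ that satisfy $|g'|\le ng$ on the non-compliant part of a line. Gorin's problem asks how close a zero of a polynomial of degree $n$ can be to the real axis when $|g'/g|\le1$ on that axis. Danchenko (1995) found the order $\log\log n/\log n$. The logarithms in (b) have the same origin.

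A one-variable extremal polynomial does not prove (a), because a license must also withstand runs of every length and position. We start instead from the product $\prod_{k\le m}(1+iy/k)$. Its modulus is at most $e^{\pi|y|/2}$, while its phase turns at speed about $\log m$ near zero. Appendix C builds a matrix version of this product on blocks of many lengths, interleaved so that the modulus bound holds on every run.

## 5 Examples

**Worst-group accuracy.** Let an observation record whether the model is correct on one draw from each of $d\ge2$ groups. Requiring every accuracy to exceed a threshold in $(0,1)$ is a checklist after rescaling. As $\delta\to0$, the audit length needed to admit all providers with margin at least $\delta$ is therefore

$$n\asymp\frac s\delta\cdot\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$

**Demographic parity.** For paired binary predictions $(Y_0,Y_1)$, require $|\mathbb EY_0-\mathbb EY_1|<\tau$ with $0<\tau<1$. This is the fairness rule in the experiments of Singh et al. Parts (c) and (d) apply with $V$ the diagonal, and give $n\asymp s\log(1/\delta)/\sqrt\delta$.

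**Fair coins from biased coins.** Ask whether $n$ fair coin flips are *exactly* a mixture of product laws whose success probabilities all differ from $1/2$ by at least $\delta$ and change at most $s$ times. These product laws form a compact set. By separation, the answer is yes exactly when the fair coin is excluded for $h(z)=z-\frac12$ and $U=(-\delta,\delta)$.

For $s\le1$ and $n\ge3$, no $\delta>0$ works. For $s\ge2$ and large $m$, the largest $\delta$ has order $\log\log m/(m\log m)$. The upper bound is Theorem 4.2(a). The lower bound follows from Lemmas B.1 and B.2 with $Q_t=\mathrm{Bernoulli}(\frac12+\frac t4)$.

## 6 Related Work

**Licenses and testability.** The license model builds on Bates et al. (2022), and the PMO formulation is due to Singh et al. (2026). The existence of non-trivial tests is governed by separation of convex hulls, a principle of Le Cam and Kraft that Larsson et al. (2026) establish in full generality. McCormack (2025) studies unbiased tests through their power polynomials. Ramdas (2026) gives two-observation certificates for weakly compact i.i.d. nulls, and Theorem 3.3(a) extends that phenomenon to one switch. Our main results identify which i.i.d. laws enter the convex hull once more switches are allowed.

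**Switching nulls.** Unlimited adaptive switching leads to the fork-convex hulls of Ramdas et al. (2022). The closest work with a switch budget is Wu (2027), who bounds detection delays when the predictor witnessing the null can change. The imitation constructed there uses the observed history and lasts until the budget runs out. Our lower bounds for $s\ge2$ use schedules fixed in advance and rule out every positive profit.

**Polynomial inequalities and dyadic priors.** Danchenko et al. (2018) survey Gorin's problem and its variants. Lemmas A.3 and B.1 are estimates of this kind, proved with classical tools. The dyadic prior in Lemma C.1 is in the spirit of partition tree weighting (Veness et al., 2013) and geometric interval covers (Daniely et al., 2015).

## 7 Discussion

For non-compliant sets with interior, longer audits cannot improve on the credal characterisation once a provider can reroute one query. They can shrink the excluded band, and Theorem 4.2 says how fast.

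Two limitations remain. First, PMO constrains only the sign of the expected profit. Our licenses may give very small profits, and we have not optimised the constants. Second, our upper bounds assume that the schedule is independent of the audit data. The lower bounds also hold for providers who react to the data, but we do not determine the sharp width in that case.

# Appendix

We use Chebyshev's extremal inequality. If a real polynomial of degree at most $k$ is bounded by $1$ on $[-1,1]$, then its absolute value at a real $y$ with $|y|\ge1$ is at most $\cosh(k\operatorname{arcosh}|y|)\le(2|y|)^k$.

## A Proof of Theorem 3.3

### A.1 One switch

Let $Q\notin\mathcal P_0$. Since $\mathcal P_0$ is weakly closed, there are a bounded continuous $h:\mathcal Z\to\mathbb R^d$ and $\delta>0$ with $\|\mu(P)-\mu(Q)\|\ge\delta$ for all $P\in\mathcal P_0$. In the variables $x_j=\mu(P_j)-\mu(Q)$, set

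$$\begin{aligned}f&=\delta^2-\langle x_1,x_2\rangle-\langle x_2,x_3\rangle+\langle x_1,x_3\rangle\\&=\delta^2-\|x_2\|^2+\langle x_1-x_2,\,x_3-x_2\rangle.\end{aligned}$$

The first line shows that $f$ is multi-affine. With at most one switch, the inner product in the second line vanishes, so $f\le0$. Since $f(0,0,0)=\delta^2>0$, equation (1) shows that $Q$ is admitted. This proves (a). ∎

### A.2 Two switches

A *line* is a family of types $(Q_t)$ that is affine in a parameter $t$ ranging over an interval. A *broken chord* is a line $(Q_t)_{-2\le t\le b}$ with $b\ge1$ such that:

- $Q_t\in\mathcal P_0$ for $t\in[-2,0]\cup\{b\}$;
- $Q_t\notin\mathcal P_0$ for some arbitrarily small values $t>0$.

**Lemma A.1.** *A closed, non-convex $\mathcal P_0$ with non-empty interior has a broken chord.*

*Proof.* Suppose there is none. We first show:

(∗) If $P,P'\in\mathcal P_0$ and $P^\lambda=(1-\lambda)P+\lambda P'$ lies in $\mathcal P_0$ for all small $\lambda>0$, then it does so for all $\lambda\in[0,1]$.

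Otherwise $\lambda_*=\inf\{\lambda:P^\lambda\notin\mathcal P_0\}$ lies in $(0,1)$, and $P^{\lambda_*}\in\mathcal P_0$ by closedness. Then $Q_t=P^{\lambda_*+\kappa t}$ with $\kappa=\min(\lambda_*/2,\,1-\lambda_*)$ is a broken chord.

Let $O$ be an interior point of $\mathcal P_0$ and let $P,P'\in\mathcal P_0$. Let $\Sigma$ be the set of $(\alpha,\beta)$ in the standard triangle for which $(1-\alpha-\beta)O+\alpha P+\beta P'\in\mathcal P_0$. For some $\epsilon\in(0,1)$, it contains every point of the triangle with $\alpha+\beta<\epsilon$.

Apply (∗) to the segments from $(0,\beta)$ to $(1,0)$ with $\beta<\epsilon$. This shows that $\Sigma$ contains every point with $\alpha+\beta/\epsilon<1$. For $\alpha<1$, the segment from $(\alpha,0)$ to $(0,1)$ starts inside this region, so it lies in $\Sigma$ by (∗). Letting $\alpha\to1$ shows that the segment from $P$ to $P'$ lies in $\mathcal P_0$. Thus $\mathcal P_0$ is convex, a contradiction. ∎

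Given a line and a license on $n$ queries, define the *loss polynomial*

$$g(t)=C-\mathbb E_{Q_t^{\otimes n}}[\pi].$$

Its degree is at most $n$.

**Lemma A.2.** *Let $\pi$ be $2$-obedient. If $Q_{t_-},Q_t,Q_{t_+}\in\mathcal P_0$ with $t_-\le t-1$ and $t_+\ge t+1$, then $|g'(t)|\le ng(t)$.*

*Proof.* The function $F(t_1,\dots,t_n)=C-\mathbb E_{Q_{t_1}\otimes\cdots\otimes Q_{t_n}}[\pi]$ is multi-affine, and $g(t)=F(t,\dots,t)\ge0$. Replacing the $j$th coordinate by $t_\pm$ uses at most two switches, so

$$g(t)+(t_\pm-t)\,\partial_jF(t,\dots,t)\ge0.$$

Averaging over $j$ gives $g(t)+(t_\pm-t)g'(t)/n\ge0$. Choose the sign opposite to that of $g'(t)$. ∎

**Lemma A.3.** *Let $n\ge2$. On a broken chord, $Q_t$ is $(n,2)$-excluded for $0\le t\le\big(\frac{\log n}{8n}\big)^2$.*

*Proof.* Let $\pi$ be $2$-obedient. Lemma A.2 gives $|g'|\le ng$ on $[-1,0]$. Hence $g(t)e^{nt}$ is non-decreasing there, and $0\le g(t)\le g(0)e^{-nt}$.

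Since $1+t\le e^t$, the polynomial $g'(t)(1+t)^n$ is bounded in absolute value by $ng(0)$ on $[-1,0]$. Its degree is at most $2n$. For $t\ge0$, Chebyshev's inequality and $1+2t\le\cosh(2\sqrt t)$ give $|g'(t)|\le ng(0)e^{4n\sqrt t}$. In the stated range, therefore,

$$g(t)\ge g(0)\big(1-nte^{4n\sqrt t}\big)\ge g(0)\Big(1-\frac{\log^2n}{64\sqrt n}\Big)\ge0.\qquad∎$$

**Completing the proof of (b).** If $\mathcal P_0$ is credal, apply the licenses of Theorem 2.1 to the first query. Switching does not affect them.

Conversely, suppose the requirement is $(n,s)$-implementable, where we may assume $n\ge2$. Then $\mathcal P_0$ is the intersection of the sets $\{P:\mathbb E_{P^{\otimes n}}[\pi]\le C\}$ over all obedient $\pi$. These sets are closed, because $P\mapsto P^{\otimes n}$ is weakly continuous on separable spaces (Billingsley, 1999, Theorem 2.8). If $\mathcal P_0$ were not convex, Lemmas A.1 and A.3 would give an excluded compliant type. ∎

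### A.3 One switch that reacts to the evidence

Sufficiency and the necessity of closedness are proved as in (b). By Lemma A.1, it remains to show that on a broken chord $Q_t$ is excluded for all small $t>0$.

Since $Q_0=(Q_{-1}+Q_1)/2$, we have $dQ_t=(1+t\psi)\,dQ_0$ for a measurable $\psi$ with $|\psi|\le1$. Let $\pi$ be obedient. Let $\pi_j(z_1,\dots,z_j)$ be its integral over the last $n-j$ coordinates under $Q_0$. Put

$$\gamma=C-\pi_0\ge0,\qquad a_j(z_1,\dots,z_{j-1})=\int\pi_j\,\psi(z_j)\,dQ_0(z_j),\qquad \alpha_j=\mathbb E_{Q_0^{\otimes n}}|a_j|.$$

Suppose query $j$ is answered by $Q_{t_j}$, where $t_j\in[-1,b]$ depends on the past evidence. Telescoping the $\pi_j$ gives

$$\mathbb E[\pi]-C=-\gamma+\sum_j\mathbb E[t_ja_j].\tag{2}$$

The law of the evidence has density at most $(1+b)^n$ with respect to $Q_0^{\otimes n}$. Write $K=b(1+b)^n$.

Consider the provider who uses $Q_0$ before query $j$, and then switches for good to $Q_b$ if $a_j>0$ and to $Q_{-1}$ otherwise. The $j$th term of the sum in (2) is at least $\alpha_j$, and the earlier terms vanish. Obedience therefore gives $\alpha_j\le\gamma+K\sum_{i>j}\alpha_i$. By backward induction, $\alpha_j\le(1+K)^{n-j}\gamma$.

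Now take all $t_j$ equal to $t>0$. Then (2) is at most $-\gamma+tnK(1+K)^n\gamma$. This is non-positive for all $t$ below a positive threshold that does not depend on $\pi$. This proves (c). ∎

## B Proof of the Lower Bounds in Theorem 4.2

**Lemma B.1.** *Let $n$ exceed a suitable absolute constant, and put $\delta=\frac{\log\log n}{2n\log n}$. If a line $(Q_t)_{|t|\le2}$ has $Q_t\in\mathcal P_0$ for $\delta\le|t|\le2$, then $Q_0$ is $(n,2)$-excluded.*

*Proof.* Take $n$ so large that $0<\delta\le e^{-8}$ and $\log(1/\delta)\le\frac32\log n$. Let $\pi$ be $2$-obedient and put $G(t)=g(t)+g(-t)$. We must show that $G(0)\ge0$.

By Lemma A.2, $|G'|\le nG$ on $[\delta,1]$. Hence $0\le G(t)\le G(\delta)e^{n(t-\delta)}$ there. If $G(\delta)=0$, then $G$ vanishes identically and we are done. Otherwise, since $G'$ is odd, there is an even real polynomial $H$ of degree at most $2n$ with

$$H\big(\sqrt{t^2-\delta^2}\big)=\Big(\frac{G'(t)}{nG(\delta)}\Big)^2.$$

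We may assume $H\ne0$, since otherwise $G$ is constant. As $\sqrt{\xi^2+\delta^2}-\delta\le|\xi|$, we have $|H(\xi)|\le e^{2n|\xi|}$ for real $|\xi|\le1/2$. Chebyshev's inequality then gives $|H(\xi)|\le e^n(4|\xi|)^{2n}$ for $|\xi|\ge1/2$.

For $\eta>0$, Poisson's inequality states that

$$\log|H(i\eta)|\le\frac1\pi\int_{\mathbb R}\frac{\eta\log|H(\xi)|}{\xi^2+\eta^2}\,d\xi.$$

It can be checked on each linear factor $\xi-\zeta$, for which the right side equals $\log\max(|i\eta-\zeta|,|i\eta-\bar\zeta|)$. For $0<\eta\le\delta$ it yields

$$\begin{aligned}\log|H(i\eta)|&\le\frac{2\eta}\pi\left(\int_0^{1/2}\frac{2n\xi}{\xi^2+\eta^2}\,d\xi+\int_{1/2}^\infty\frac{n+2n\log(4\xi)}{\xi^2}\,d\xi\right)\\&\le\frac{2n\eta}\pi\Big(2\log\frac1\eta+9\Big)\le2n\eta\log\frac1\eta\le2n\delta\log\frac1\delta\le\frac32\log\log n.\end{aligned}$$

Taking $\eta=\sqrt{\delta^2-t^2}$ gives $|G'(t)|\le nG(\delta)(\log n)^{3/4}$ for $0\le t<\delta$. Therefore

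$$G(0)\ge G(\delta)\Big(1-\frac{\log\log n}{2(\log n)^{1/4}}\Big)\ge0.\qquad∎$$

**Lemma B.2.** *Let $s\ge2$ and $k=\lceil4n/s\rceil$. Every $(k,2)$-excluded type $Q$ is $(n,s)$-excluded.*

*Proof.* Put $r=\lfloor(s+1)/3\rfloor\ge s/4$. Since $rk\ge n$, an $s$-obedient license $\pi$ on $n$ queries can be viewed as one on $r$ blocks of $k$ queries.

Let $\nu_1,\dots,\nu_r$ be the laws of schedules of length $k$ with at most two switches each. Their concatenation has at most $3r-1\le s$ switches, so $\mathbb E_{\nu_1\otimes\cdots\otimes\nu_r}[\pi]\le C$.

Suppose this inequality holds for all $\nu_i,\dots,\nu_r$ when the first $i-1$ factors are replaced by $Q^{\otimes k}$. Fix $\nu_{i+1},\dots,\nu_r$ and integrate out every block except the $i$th. The result is continuous by dominated convergence, so it is a $2$-obedient license on $k$ queries. Its expectation under $Q^{\otimes k}$ is therefore at most $C$. Induction on $i$ replaces all $r$ factors. ∎

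In the next two proofs, $k=\lceil4m\rceil$.

**Proof of (b).** Choose $\rho>0$ so that $\mathcal M$ contains the closed ball of radius $4\rho$ about $\tau=(\tau_1,\dots,\tau_d)$. Let $\delta=\frac{\log\log k}{2k\log k}$, which is at most $d^{-1/2}$ for large $m$. Then the points

$$\tau+\rho\delta(1,\dots,1)+\rho t(e_1-e_2),\qquad|t|\le2,$$

lie in $\mathcal M$. Choose types whose scores are the two endpoints, and mix them to obtain a line $(Q_t)$ with these scores.

For $|t|\ge\delta$, the type $Q_t$ fails the first or the second criterion. By Lemmas B.1 and B.2, $Q_0$ is $(n,s)$-excluded. Its margin is $\rho\delta$, which has the required order. ∎

**Proof of (c).** The set $\mathcal P_0$ is closed, so Lemma A.1 provides a broken chord. Fix $t_1>0$ such that $Q_{t_1}$ is compliant, with margin $\rho>0$. The point $\mu(Q_0)$ lies in the closure of the convex open set $U$. Hence $Q_t$ has margin at least $\rho t/t_1$ for $0<t\le t_1$. Take $t=\big(\frac{\log k}{8k}\big)^2$, which is at most $t_1$ for large $m$, and apply Lemmas A.3 and B.2. ∎

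## C Proof of the Upper Bounds in Theorem 4.2

### C.1 Arbitrary score-based requirements

Put $\delta=2^{22}\frac{\log\log m}{m\log m}$ and let $Q$ have margin at least $\delta$. Call $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ *allowed* if $\delta\le\|x_j\|\le1$ for all $j$ and $x$ has at most $s$ switches. Every schedule with at most $s$ switches gives an allowed sequence $x_j=\mu(P_j)-\mu(Q)$.

By (1), it suffices to find a multi-affine $f$ with $f(0)>0$ and $f\le0$ on allowed sequences. Write $S(x)=\sum_j\|x_j\|$. We construct one function that grows at least exponentially in $S$, and another that grows no faster but is large at zero.

Let $D=\lceil\log_2m\rceil$. Let $p>0$ be the probability that a uniform unit vector in $\mathbb R^d$ has first coordinate at least $1/2$.

**Lemma C.1.** *For $m\ge2$ there is a multi-affine $A$ with $A(0)=1$ such that, for every allowed $x$,*

$$A(x)\ge\Big(\frac p{2D}\Big)^{2s}e^{S(x)/1024}.$$

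*Proof.* Consider the dyadic integer intervals $(i2^k,(i+1)2^k]$ with $0\le k\le D$. Mark each one independently with probability $1/(2D)$, and give each an independent uniform unit vector as its label. Let $\sigma_j$ be the label of the shortest marked interval containing $j$, or zero if there is none. Define

$$A(x)=\mathbb E\prod_{j=1}^n\Big(1+\frac{\langle\sigma_j,x_j\rangle}{32}\Big).$$

This function is multi-affine and $A(0)=1$.

Fix an allowed $x$. Cut $\{1,\dots,n\}$ at the switches and after each multiple of $2^D$. There are at most $s+\lceil n/2^D\rceil\le2s$ pieces. On a piece $J$, the sequence has a constant value $x_J$. Each piece contains a dyadic interval $I_J$ with $|I_J|\ge|J|/4$.

Let $\mathcal E$ be the event that every $I_J$ is marked and has a label $v$ with $\langle v,x_J\rangle\ge\|x_J\|/2$. Then $\Pr(\mathcal E)\ge(p/(2D))^{2s}$. Conditioning on $\mathcal E$ does not affect the other intervals. There are two cases for a position $j$.

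- If $j$ lies in no $I_J$, then $\sigma_j$ has conditional mean zero.
- If $j\in I_J$, then with probability at least $(1-\frac1{2D})^D\ge\frac12$ no shorter interval containing $j$ is marked, and $\sigma_j$ is the label of $I_J$. Otherwise $\sigma_j$ is a label with mean zero. Hence $\mathbb E[\langle\sigma_j,x_j\rangle\mid\mathcal E]\ge\|x_j\|/4$.

Summing gives $\sum_j\mathbb E[\langle\sigma_j,x_j\rangle\mid\mathcal E]\ge S(x)/16$.

We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\langle\sigma_j,x_j\rangle^2\le\|x_j\|$. So the logarithm of the product has conditional mean at least $S/512-S/1024=S/1024$. The product is always positive. Restricting the expectation to $\mathcal E$ and applying Jensen's inequality proves the bound. ∎

Let $L=\lfloor\frac12\log_2m\rfloor$. For large $m$ we have $L\ge\frac12\log m\ge1$ and $\frac32L2^L\le m\le n$.

**Lemma C.2.** *There are disjoint intervals in $\{1,\dots,n\}$, called blocks, with the following properties. Each has length at most $2^L$, their total length is at least $n/6$, and any two blocks $B\ne B'$ have at least $L\min(|B|,|B'|)$ positions between them.*

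*Proof.* Let the pattern $W_0$ consist of $L$ unused positions. Form $W_{k+1}$ by concatenating $W_k$, a block of length $2^k$, and another copy of $W_k$. By induction, $W_k$ has $2^k(L+k/2)$ positions, of which $k2^{k-1}$ lie in blocks. So $W_L$ has length $\frac32L2^L$, and one third of it lies in blocks.

Concatenate as many copies of $W_L$ as fit. They cover at least $n/2$ positions. Every block of length $2^k$ has a copy of $W_k$ on each side. That copy has length at least $L2^k$ and contains only shorter blocks, which gives the separation. ∎

Put $a=\delta/2$ and $\theta=2^{-13}$. For $v\in\mathbb R^d$ and a block $B$, define the $(d+1)\times(d+1)$ matrices

$$M(v)=\begin{pmatrix}a&v^{\mathsf T}\\-v&-aI_d\end{pmatrix},\qquad T_B(x)=I+\theta L\sum_{j\in B}M(x_j).$$

Let $\Phi(x)$ be the top-left entry of the product of all $T_B(x)$, taken in time order. It is multi-affine because the blocks are disjoint. Note that $\|M(v)\|\le a+\|v\|$.

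**Lemma C.3.** *For every allowed $x$, we have $|\Phi(x)|\le(2L)^{2s+1}e^{S(x)/1024}$.*

*Proof.* Consider a run $J$ with value $v$, and put $r=\|v\|\ge2a$. The blocks contained in $J$ are consecutive in the product. They contribute $\prod_\ell(I+t_\ell M(v))$, where $t_0\ge t_1\ge\cdots$ are the numbers $\theta L|B|$ for these blocks.

The plane spanned by $(1,0)$ and $(0,v)$ is invariant under $M(v)$. On this plane, $M(v)^2=-\omega^2I$ with $\omega=\sqrt{r^2-a^2}$. The product there equals $\alpha I+\beta M(v)/\omega$, where $\alpha+i\beta=\prod_\ell(1+it_\ell\omega)$. Since $(r+a)/\omega\le\sqrt3$, its norm is at most $|\alpha|+\sqrt3|\beta|\le2\sqrt{\alpha^2+\beta^2}$.

On the orthogonal complement, $M(v)=-aI$ and $|1-t_\ell a|\le\sqrt{1+t_\ell^2r^2}$. Combining the two subspaces gives

$$\Big\|\prod_\ell(I+t_\ell M(v))\Big\|\le2\prod_\ell\sqrt{1+t_\ell^2r^2}.\tag{3}$$

Put $y=\theta|J|r$, so that $t_0r\le Ly$. For $\ell\ge1$, the $\ell+1$ longest blocks in $J$ leave $\ell$ disjoint gaps. By Lemma C.2, each gap has length at least $t_\ell/\theta$. Hence $t_\ell r\le y/\ell$. Euler's product formula gives

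$$\prod_{\ell\ge1}\Big(1+\frac{y^2}{\ell^2}\Big)=\frac{\sinh\pi y}{\pi y}\le e^{\pi y}.$$

So (3) is at most $2(1+Ly)e^{\pi y/2}\le2Le^{3y}$. There are at most $s+1$ runs, and together they contribute a factor of at most $(2L)^{s+1}e^{3\theta S}$.

At most $s$ blocks are not contained in a run. Each of them satisfies

$$\|T_B(x)\|\le1+\tfrac32\theta L\sum_{j\in B}\|x_j\|\le L\exp\Big(2\theta\sum_{j\in B}\|x_j\|\Big).$$

Together they contribute a factor of at most $L^se^{2\theta S}$. The lemma follows because $5\theta\le1/1024$. ∎

**Completing the proof of (a).** Let

$$\Gamma=(2L)^{2s+1}(2D/p)^{2s},\qquad f=\Phi-\Gamma A.$$

Lemmas C.1 and C.3 give $f\le0$ on allowed sequences.

The matrix $M(0)$ is diagonal, so $\Phi(0)=\prod_B(1+\theta La|B|)$. For large $m$ we have $\theta La|B|\le\theta La\sqrt m\le1$. Using $\log(1+y)\ge y/2$ on $[0,1]$,

$$\log\Phi(0)\ge\frac{\theta L\delta n}{24}\ge\frac{512}{48}\,s\log\log m>10s\log\log m.$$

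For $m$ large in terms of $d$, both $2L$ and $2D/p$ are at most $(\log m)^2$. Then

$$\log\Gamma\le2(4s+1)\log\log m\le10s\log\log m.$$

Hence $f(0)=\Phi(0)-\Gamma>0$, and $Q$ is admitted. ∎

### C.2 Tolerance requirements

Put $\delta=576\,\frac{(1+\tau)^2}{\tau}\big(\frac{\log m}m\big)^2$, and take $m$ so large that $\delta\le\tau$. Let $Q$ have margin at least $\delta$, and let $v$ be the point of $V$ nearest to $\mu(Q)$.

We claim that $\|\mu(Q)-v\|\le\tau-\delta$. This is clear if $\mu(Q)=v$. Otherwise, the point at distance $\tau$ from $v$ on the ray through $\mu(Q)$ also has $v$ as its nearest point in $V$. It therefore lies outside $U$, and the claim follows from the margin condition.

Define

$$u(y,y')=\frac{\langle y-v,\,y'-v\rangle-\tau^2}{(1+\tau)^2},\qquad T(u)=\begin{pmatrix}2-u&-1\\1&0\end{pmatrix}.$$

Every $y\in\mathcal M$ has $\|y-v\|\le1+\tau$. Consequently:

- $u(y,y')\in[-2,1]$ for all $y,y'\in\mathcal M$;
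- $u(y,y)\in[0,1]$ for $y\in\mathcal M\setminus U$;
- $u(\mu(Q),\mu(Q))=-\epsilon$, where $\tau\delta/(1+\tau)^2\le\epsilon\le1$.

With $N=\lfloor n/2\rfloor$, consider the multi-affine function

$$\Psi(y_1,\dots,y_n)=\operatorname{tr}\prod_{j=1}^NT\big(u(y_{2j-1},y_{2j})\big).$$

**Obedience.** For $u\in[-2,1]$ we have $\|T(u)\|\le5$. For $u\in[0,1]$, write $2-u=2\cos\varphi$. The entries of $T(u)^r$ have the form $\pm\sin(k\varphi)/\sin\varphi$ with $0\le k\le r+1$, understood as limits when $\varphi=0$. They are bounded by $r+1$, so $\|T(u)^r\|\le5r$ for $r\ge1$.

Take a schedule with at most $s$ switches. Group together the pairs $(2j-1,2j)$ that lie in the same run, and put each pair containing a switch in a group of its own. There are at most $2s+1$ groups, and their sizes $r_i$ sum to $N$. Since $r\le me^{r/m}$, for large $m$ we obtain

$$|\Psi|\le2\prod_i(5r_i)\le2(5m)^{2s+1}e^s\le m^{4s}.$$

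**Feasibility.** The matrix $T(-\epsilon)$ has eigenvalues $\lambda$ and $1/\lambda$, where $\lambda\ge1+\sqrt\epsilon\ge e^{\sqrt\epsilon/2}$. We also have $N\ge n/3$ and $\sqrt\epsilon\ge24(\log m)/m$. Therefore

$$\Psi(\mu(Q),\dots,\mu(Q))>e^{n\sqrt\epsilon/6}\ge m^{4s}.$$

Equation (1) with $f=\Psi-m^{4s}$ shows that $Q$ is admitted. This proves (d). ∎
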